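# Optimal *a priori* balance with the worst-case variance of complete randomization

Claude

*Autonomous unpublished manuscript*

**Summary.** Kallus (2018) showed that complete randomization is minimax when nothing is known about outcomes, and argued heuristically that optimal allocation makes the imbalance in a parametric model exponentially small. The optimized design can, however, have $n-1$ times the worst-case variance of complete randomization. We prove that this price need not be paid. For covariates with a beta-type density on a cube and any $\varepsilon>0$, there is a design whose variance is at most $1+\varepsilon$ times that of complete randomization for *every* outcome vector, and whose log-imbalance has the optimal order. For polynomial kernels, and for Gaussian and exponential kernels when the corners of the cube carry enough mass, we find the exact leading constant of the optimal log-imbalance and show that this design attains it. The results follow from a sharp threshold. Moment constraints demanding fewer than $(1-\delta)n$ bits of precision in total can be met by an asymptotically minimax design. Those demanding more than $(1+\delta)n$ bits cannot be met by any assignment.

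## 1. Introduction

An experimenter who has recorded baseline covariates can randomize and accept the resulting imbalance, or can search for the best-balanced assignment. Kallus (2018) made both sides of this choice precise. By his theorem 1, complete randomization is minimax over arbitrary outcomes, and a design that uses a single partition is worse by a factor of $n-1$. By his theorem 8, the excess variance of an optimal design is controlled by its squared imbalance when the conditional expectation functions lie in a given normed space. For a space of dimension $r$ modulo constants, his random-energy heuristic predicts a squared imbalance of about $2^{-2n/r}$. He left open the rates for infinite dimensional spaces.

One line of work studies the best single partition. Exponentially small imbalance was established for one covariate by Karmarkar *et al.* (1986) and Lueker (1998), and for Gaussian vectors by Costello (2009) and Turner *et al.* (2020). The last of these obtained discrepancy of order $n^{1/2}2^{-n/r}$ in dimension $r=o(n)$. The multivariate results concern independent coordinates, whereas the features of a non-linear kernel lie on a low dimensional manifold.

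A second line gives up some balance to retain randomness. Krieger *et al.* (2019) obtained mean differences of order $n^{-1-2/r}$ from nearly random designs, and Kallus (2021) studied how much a minimax design should randomize. The Gram–Schmidt walk design of Harshaw *et al.* (2024) inflates the worst-case variance by at most $1+\varepsilon$ and guarantees a mean-squared imbalance of order $1/(\varepsilon n^2)$. Cytrynbaum (2026) derived efficiency and Sobolev rates for its kernel version. Kernel discrepancy methods for arbitrary point sets also stop at squared imbalance $n^{-2}$, up to logarithms (Karnin and Liberty, 2019; Dwivedi and Mackey, 2024).

We show that one design can have both the exponent of the best partition and, to first order, the worst-case variance of complete randomization. For example, take the Gaussian kernel and one uniform covariate. The least squared imbalance of any design is
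$$\exp\big[-\{1+o_P(1)\}\sqrt{2\log(2)\,n\log n}\,\big],$$
and the same formula holds when the worst-case variance may be inflated by only 1%.

The proof draws on several existing ideas: second-moment equidistribution of subset sums (Impagliazzo and Naor, 1996), Fourier analysis of number partitioning (Borgs *et al.*, 2001) and reserving a few objects to absorb a later error (Rödl *et al.*, 2006). Our lemma 4 is a polynomial-feature analogue of the random subset sum theorems of Lueker (1998) and Becchetti *et al.* (2022). The main additional step is to redraw assignments conditionally on slightly shifted moments, at a sequence of spatial scales. This removes imbalance while hardly changing the covariance of the design.

## 2. Balance under a robustness constraint

There are two treatments and an even number $n$ of independently sampled subjects, with covariates $X_i\in\mathbb R^d$ and square integrable potential outcomes $Y_{i1},Y_{i2}$. The dimension $d$ is fixed. An assignment is an element of $\mathcal U=\{u\in\{-1,1\}^n:\sum_iu_i=0\}$. A design is a distribution $\sigma$ on $\mathcal U$ that depends only on $X$ and is invariant under $u\mapsto-u$. These are the conditions of assumption 1 of Kallus (2018).

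Let $Q(\sigma)=\mathbb E_\sigma[uu^{\mathsf T}]$ and $y_i=(Y_{i1}+Y_{i2})/2$. The difference in means $\hat\tau$ is unbiased, and
$$\operatorname{var}(\hat\tau\mid X,Y)=\frac4{n^2}y^{\mathsf T}Q(\sigma)y .$$
Under complete randomization this equals $V^{\rm CR}(y)=4\sum_i(y_i-\bar y)^2/\{n(n-1)\}$.

### 2.1. Three optimal designs

Let $\mathcal F$ be a reproducing kernel Hilbert space and let $B(u,f)=(2/n)\sum_iu_if(X_i)$. The pure and mixed strategy optimal designs of Kallus (2018) minimize, respectively,
$$M_{\rm P}^2(u)=\sup_{\|f\|\le1}B(u,f)^2,\qquad M_{\rm M}^2(\sigma)=\sup_{\|f\|\le1}\mathbb E_\sigma B(u,f)^2 .$$
Denote the minima by $M^2_{\text{P-opt}}$ and $M^2_{\text{M-opt}}$.

*Definition 1.* A design is *$\varepsilon$-robust* if $\operatorname{var}(\hat\tau\mid X,Y)\le(1+\varepsilon)V^{\rm CR}(y)$ for all $y\in\mathbb R^n$. The *robust optimal design* minimizes $\max\{M_{\rm P}^2(u):\sigma(u)>0\}$ among $\varepsilon$-robust designs. We denote the minimum by $M^2_{\text{R-opt}}$.

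Complete randomization is always feasible, as is any design with $\|Q(\sigma)\|_{\rm op}\le1+\varepsilon$. The definition does not involve the population distribution. Clearly
$$M^2_{\text{M-opt}}\le M^2_{\text{P-opt}}\le M^2_{\text{R-opt}}.\tag{2.1}$$

### 2.2. Covariates and kernels

*Assumption 1.* The covariates have density $w(x)\prod_{l=1}^d(1-x_l^2)^{a-1}$ on $[-1,1]^d$, where $a>1/2$ and $w$ is positive and Lipschitz on the closed cube. We write $\nu=2ad$.

The uniform distribution has $\nu=2d$. Smaller values of $\nu$ put more mass near the corners.

*Assumption 2.* There are numbers $0\le b_1\le b_2\le\dots\le\infty$ with $b_1<\infty$ and $b_j/j\to\infty$, a constant $C$ and a weight $\omega(x)=\exp(-\gamma\|x\|^2)$ with $\gamma\ge0$ such that, for all multi-indices $\alpha\ne0$,

(a) every $f$ with $\|f\|\le1$ is a power series whose coefficients satisfy $f_\alpha^2\le\exp(C|\alpha|-b_{|\alpha|})$, and

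(b) $\|\omega x^\alpha\|^2\le\exp(C|\alpha|+b_{|\alpha|})$ whenever $b_{|\alpha|}<\infty$.

Any kernel $1+\sum_{j\ge1}e^{-b_j}(x^{\mathsf T}x')^j$ with such $b_j$ qualifies. The polynomial kernel of degree $s$ qualifies with $b_j=0$ for $j\le s$ and $b_j=\infty$ otherwise.

The exponential and Gaussian kernels, of any fixed bandwidth, qualify with $b_j=j\log j$. Indeed, they have orthonormal bases $(c^{|\alpha|}/\alpha!)^{1/2}\omega x^\alpha$ (Steinwart *et al.*, 2006), which gives condition (b). The Cauchy–Schwarz inequality then gives $|f(z)|\le\exp(C\|z\|^2)$ on $\mathbb C^d$ when $\|f\|\le1$. Cauchy's estimate at radius $|\alpha|^{1/2}$ gives condition (a).

## 3. Characterizations of the robust optimal design

### 3.1. Exact rate of convergence

Define $L_n$ by
$$\sum_{\alpha\ne0}(L_n-b_{|\alpha|})_+=2n\log2.\tag{3.1}$$
This has the form of reverse water filling in rate–distortion theory, with a budget of one bit per subject.

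*Theorem 1.* Suppose that assumptions 1 and 2 hold, fix $\varepsilon>0$, and let $M^2$ be any of the three quantities in (2.1).

(a) If the kernel is polynomial, or if $\nu\le d+1$, then $-\log(M^2)/L_n\to1$ in probability.

(b) If the kernel is Gaussian or exponential and $\nu>d+1$, then $-\log(M^2)/(n^{1/\nu}\log n)$ is bounded away from $0$ and $\infty$ in probability.

By a diagonal argument, part (a) also holds along some sequence $\varepsilon_n\to0$.

For the polynomial kernel of degree $s$ we have $L_n=2n\log(2)/r$, where $r=\binom{d+s}{d}-1$. This confirms, in probability, the exponent predicted by Kallus (2018), section 3.3, and attains it with worst-case variance ratio $1+\varepsilon$ in place of $n-1$.

For the Gaussian and exponential kernels, the left-hand side of (3.1) is asymptotic to $L_nk^d/(d+1)!$, where $k\log k=L_n$. Hence
$$L_n\sim\left\{\frac{2\log(2)\,(d+1)!}{(d+1)^d}\,n(\log n)^d\right\}^{1/(d+1)}.$$
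In part (b), balance is limited instead by the subject closest to a corner.

### 3.2. A sharp threshold for matching moments

Let $k\ge1$ and $\ell_\alpha\ge0$ be deterministic and possibly dependent on $n$. Put $H=\sum_{1\le|\alpha|\le k}\ell_\alpha$, and consider the constraints
$$\Big|\sum_{i=1}^nu_iX_i^\alpha\Big|\le e^{-\ell_\alpha},\qquad1\le|\alpha|\le k.\tag{3.2}$$

*Theorem 2.* Fix $\delta\in(0,1)$.

(a) Suppose that assumption 1 holds, $k^{\max(\nu,d+1)}=o(n)$ and $H\le(1-\delta)n\log2$. With probability tending to 1, there is a design with $\|Q(\sigma)\|_{\rm op}\le1+o(1)$ all of whose assignments satisfy (3.2).

(b) Suppose that the covariates have any fixed Lebesgue density, $k^{d+1}=o(n)$ and $H\ge(1+\delta)n\log2$. With probability tending to 1, no $u\in\{-1,1\}^n$ satisfies (3.2). The same holds with $\omega(X_i)X_i^\alpha$ in place of $X_i^\alpha$.

Thus only the total precision matters, and not how it is divided among the moments.

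### 3.3. Variance

*Corollary 1.* Under the robust optimal design, for all outcomes,
$$\operatorname{var}(\hat\tau\mid X,Y)^{1/2}\le\inf_{f\in\mathcal F}\Big[\{(1+\varepsilon)V^{\rm CR}(y-f(X))\}^{1/2}+\|f\|M_{\text{R-opt}}\Big].$$
Suppose that assumption 1 holds and the kernel is Gaussian or exponential. Then, for all square integrable outcomes, $n\operatorname{var}(\hat\tau)$ converges to the efficiency bound of Hahn (1998),
$$V^*=\operatorname{var}(\mathbb E[Y_{11}-Y_{12}\mid X_1])+2\,\mathbb E\operatorname{var}(Y_{11}\mid X_1)+2\,\mathbb E\operatorname{var}(Y_{12}\mid X_1).$$

The first inequality has the form of the ridge bound of Harshaw *et al.* (2024). The coefficient of $\|f\|$, which is of order $1/n$ there, is here exponentially small in a power of $n$.

## 4. Concluding remarks

Complete randomization is exactly minimax, but its advantage over designs with the optimal rate of balance can be made arbitrarily small. The robust design also leaves room for Fisher's randomization test. Taking $y=u$ in definition 1 shows that no partition has probability above $(1+\varepsilon)/(n-1)$.

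Our rates hold in probability, and we do not claim them for $\mathbb E[M^2]$. We do not identify a leading constant in theorem 1(b). We also give no polynomial time algorithm, so the trade-off between balance and robustness under a computational budget remains a separate question.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $n$, on degrees or on the cube under consideration. We write $|\cdot|_\infty$ for the largest absolute entry of a vector, identify a polynomial with its coefficient vector, and put $r(D)=\binom{D+d}{d}-1$. A sign vector is *balanced* if it sums to 0. All selections are made measurably.

### A.1. Fourier estimates

We use two classical facts. First, if $E$ is a measurable subset of a convex body $E_0\subset\mathbb R^d$ and $\deg p\le D$, then
$$\sup_{E_0}|p|\le\{4d\operatorname{vol}(E_0)/\operatorname{vol}(E)\}^D\sup_E|p|$$
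(Brudnyi and Ganzburg, 1973). Second, if $g'$ is monotone and $|g'|\ge M$ on an interval, then over that interval
$$\Big|\int e^{ig}\varpi\Big|\le C\{\sup|\varpi|+\text{total variation of }\varpi\}/M.\tag{A.1}$$
This is van der Corput's lemma (Stein, 1993, chapter VIII).

*Lemma 1.* Let $Z$ have a density on $\mathbb R^d$ and let $\eta>0$. There is $C$ such that, for all $D\ge1$ and all non-zero polynomials $p$ of degree at most $D$,

(a) $\mathbb P\{|p(Z)|\le e^{-CD}|p|_\infty\}\le\eta$, and

(b) $|\mathbb E\exp\{i\omega(Z)p(Z)\}|\le\eta$ if $p(0)=0$ and $|p|_\infty\ge e^{CD}$.

*Proof.* The norms $|p|_\infty$ and $\sup_{[-1,1]^d}|p|$ agree up to factors $e^{O(D)}$. By the first fact, the set in part (a) has arbitrarily small volume within any fixed large cube when $C$ is large. Absolute continuity gives part (a).

For part (b), approximate the density in $L^1$ by a finite mixture of uniform densities on cubes. It suffices to treat one such cube. Write $\partial_l(\omega p)=\omega p_l$, where $\deg p_l\le D+1$. Since $\omega p$ vanishes at 0, some $l$ has $|p_l|_\infty\ge e^{-CD}|p|_\infty$. By part (a), $|p_l|>M:=e^{-C'D}|p|_\infty$ outside a set of arbitrarily small probability. On each line in direction $l$, the set $\{|p_l|>M\}$ splits into $O(D)$ intervals on which $\omega p_l$ is monotone. By (A.1), these contribute $O(D/M)$. □

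*Lemma 2.* Let $f\in L^2(\mathbb R^r)$ vanish outside $[-N-1,N+1]^r$ and have $\|f\|_1\le1$. For $R>0$ and $|t|_\infty\le1$,
$$\|f(\cdot+t)-f\|_1\le CrR|t|_\infty+2(2N+4)^{r/2}\Big(\int_{|p|_\infty>R}|\hat f(p)|^2dp\Big)^{1/2},$$
where $C$ is absolute.

*Proof.* Fix a Schwartz function $\Psi$ on $\mathbb R$ with $0\le\hat\Psi\le1$ and $\hat\Psi=1$ on $[-1,1]$. For $t\neq0$, put $v=rR|t|_\infty$ and $f_0(x)=\int f(x-st/v)\Psi(s)\,ds$. Then
$$\|f_0(\cdot+t)-f_0\|_1\le\|\Psi(\cdot+v)-\Psi\|_1\le Cv.$$
Also $|\hat f-\hat f_0|\le|\hat f|\,\mathbb I(|p|_\infty>R)$. The function $f(\cdot+t)-f$ vanishes outside a cube of side $2N+4$. On this cube, bound the two terms involving $f-f_0$ by the Cauchy–Schwarz inequality and Plancherel's theorem. □

If $\upsilon$ is the uniform density on a box $\prod_\alpha[-e^{-\ell_\alpha},e^{-\ell_\alpha}]\subset\mathbb R^r$, then
$$\int|\hat\upsilon|^2=\pi^r\exp\Big(\sum_\alpha\ell_\alpha\Big).\tag{A.2}$$

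### A.2. Proof of theorem 2(b)

Let $r=r(k)$ and let $\varphi$ be the characteristic function of $(\omega(X_1)X_1^\alpha)_{1\le|\alpha|\le k}$. By lemma 1, $|\varphi(p)|\le1/4$ for $|p|_\infty>R=e^{Ck}$.

The density $\prod_\alpha e^{-\ell_\alpha}(1-e^{-\ell_\alpha}|p_\alpha|)_+$ is bounded by $e^{-H}$. Its characteristic function is non-negative, and is at least $2^{-r}$ on the box defined by (3.2). Integrating $|\varphi|^n$ against this density shows that a fixed $u$ is feasible with probability at most
$$2^r\{e^{-H}(2R)^r+4^{-n}\}.$$
Since $rk=o(n)$, the sum over all $2^n$ sign vectors tends to 0. The unweighted statement is the case $\gamma=0$. □

### A.3. Local coordinates

Until the end of section A.6 we assume the hypotheses of theorem 2(a). By adding constraints with $\ell_\alpha=0$, we may suppose that $k=2^J\ge\log n$.

Substitute $x_l=\cos(\pi\theta_l/k)$ with $\theta\in\Omega=[0,k]^d$, and let $\Theta_i$ correspond to $X_i$. Put
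$$\beta=2a-1,\qquad\Lambda=n/k^\nu\to\infty,\qquad\bar\theta_l=\operatorname{dist}(\theta_l,k\mathbb Z),\qquad\lambda(\theta)=\Lambda\prod_l(1+\bar\theta_l)^\beta .$$
Then $\Lambda\le\lambda\le n$ and
$$\lambda(\theta')\le\lambda(\theta)\prod_l(1+|\theta_l-\theta_l'|)^\beta.\tag{A.3}$$

A *cube of level $j$*, for $0\le j\le J$, is a dyadic subcube $G$ of $\Omega$ of side $h=2^j$. We write $\theta_G$ for its centre, $\lambda_G=\lambda(\theta_G)$, and $z=(\theta-\theta_G)/(3h)$ for its local coordinate. Cubes of level 0 are called *cells* and are denoted by $I$. With $\mu=1+2/\beta$ we have, uniformly in $j$,
$$\sum_{G\text{ of level }j}\lambda_G^{-\mu}\le C\Lambda^{-\mu}=o(1).\tag{A.4}$$

The density of $\Theta_i$ is proportional to $w\prod_l\sin^\beta(\pi\theta_l/k)$. Hence $n\mathbb P(\Theta_i\in I)\asymp\lambda_I$. The conditional law $P_I$ on a cell has a density that is at most $C$, has variation at most $C$ along coordinate lines, and is at least $c$ on the concentric cube of half the side.

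Let $\mathcal V$ be the polynomials in $x$ of degree at most $k$, viewed as functions of $\theta$. A *functional* means a linear functional on $\mathcal V$ that vanishes on constants. For $q\ge0$ define
$$[g]_q=\sum_l\int_\Omega\lambda^{-q}|\partial_lg|,\qquad\|\Gamma\|_q=\sup_{[g]_q\le1}|\Gamma(g)| .$$
For a bounded array $m=(m_\alpha)_{\alpha\ne0}$, let $\langle m\rangle_G$ be the functional $g\mapsto\sum_\alpha m_\alpha g_\alpha$, where the $g_\alpha$ are the Taylor coefficients of $g$ in $z$. For balanced signs on $N$ subjects with $|z_i|_\infty\le1/2$, the imbalance $g\mapsto\sum_iu_ig(\Theta_i)$ equals $\langle m\rangle_G$ with $m_\alpha=\sum_iu_iz_i^\alpha$. In this case $|m|_\infty\le N$.

*Lemma 3.* Fix $q\ge0$.

(a) At each level, any functional can be written as $\Gamma=\sum_G\langle m_G\rangle_G$ with $|m_G|_\infty\le(2h)^{d+\beta dq}\lambda_G^{-q}\|\Gamma\|_q$.

(b) If $D\ge15dh$ and $|m_\alpha|\le v$ for $|\alpha|\le D$, then
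$$\|\langle m\rangle_G\|_q\le C\lambda_G^q\{ve^{15dh}+|m|_\infty(41dh/D)^D\}.$$

(c) If $v=\max_{1\le|\alpha|\le k}|\Gamma(x^\alpha)|$, then $v\le d\pi k^d\|\Gamma\|_q$ and $\|\Gamma\|_q\le e^{Ck}v$.

*Proof.* By the Hahn–Banach theorem, $\Gamma(g)=\int_\Omega F\cdot\nabla g$ for a field $F$ with $|F|_\infty\le\|\Gamma\|_q\lambda^{-q}$. Take $m_{G,\alpha}=\int_GF\cdot\nabla z^\alpha$. The gradient of $z^\alpha$ has 1-norm at most 1, so (A.3) gives part (a).

Each $g\in\mathcal V$ is even and $2k$-periodic in every coordinate, with frequencies in $[-\pi,\pi]^d$. Fix $\Psi$ whose Fourier transform is smooth, supported in $[-4,4]^d$ and equal to 1 on $[-\pi,\pi]^d$. Then $\partial^\alpha\partial_lg=\partial_lg*\partial^\alpha\Psi$. Integration by parts gives
$$|\partial^\alpha\Psi(\theta)|\le C5^{|\alpha|}\prod_l(1+|\theta_l|)^{-\beta q-2}.$$
Use (A.3), and sum the remaining factor $\prod_l(1+|\theta_l|)^{-2}$ over the reflections and translates of $\Omega$. This yields
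$$|\partial^\alpha g(\theta)|\le C5^{|\alpha|}\lambda(\theta)^q[g]_q,\qquad\alpha\ne0.\tag{A.5}$$
Thus $\sum_{|\alpha|=i}|g_\alpha|\le C\lambda_G^q[g]_q(15dh)^i/i!$. Part (b) follows because $\sum_{i\ge D}x^i/i!\le(ex/D)^D$ for $D\ge x$.

The first claim of part (c) follows from $|\partial x^\alpha/\partial\theta_l|\le\pi$. For the second, (A.5) bounds the oscillation of $g$ on $\Omega$ by $Ckn^q[g]_q$. The non-constant coefficients of $g$ as a polynomial in $x$ therefore have absolute sum at most $e^{Ck}[g]_q$. □

### A.4. Robust designs within one cell

Write $\phi_D(z)=(z^\alpha)_{1\le|\alpha|\le D}$.

*Lemma 4.* There is $C_0$ such that the following holds for $L\ge D\ge1$ and $N=\lceil C_0D^dL\rceil$. Let $\xi_i=\phi_D(Z_i')-\phi_D(Z_i)$ for $i\le N$, where all $Z_i,Z_i'$ are independent and uniform on $[-1/12,1/12]^d$. With probability at least $1/2$, every $t$ with $|t|_\infty\le e^{-C_0D}$ is within $e^{-L}$ of a subset sum of the $\xi_i$ in every coordinate.

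*Proof.* Put $r=r(D)$, $N'=\lfloor N/2\rfloor$ and $v=e^{-L}/4$. By lemma 1, the characteristic function of $\xi_i$ lies in $[0,1/4]$ for $|p|_\infty>R=e^{CD}$.

Let $S$ be the sum of a uniformly random subset of $\xi_1,\dots,\xi_{N'}$, plus independent uniform noise on $[-v,v]^r$ with density $\upsilon$. Let $f$ be the density of $S$ given the $\xi_i$. For $|p|_\infty>R$ we have $\mathbb E|\hat f(p)|^2\le(5/8)^{N'}|\hat\upsilon(p)|^2$. By lemma 2 and (A.2),
$$\mathbb P\{f(S+t)=0\}\le\mathbb E\|f(\cdot+t)-f\|_1\le CrR|t|_\infty+2\{\pi(2N+4)/v\}^{r/2}(5/8)^{N'/2}.$$
Here $r\le(2D)^d$ and $\log N\le\log(2C_0)+(d+1)L$. For large $C_0$, the bound is therefore at most $1/20$ when $|t|_\infty\le\rho:=c/(rR)$.

If $f(S+t)>0$, then $t$ is within $2v$ of a subset sum of the sequence obtained by negating the selected $\xi_i$. That sequence has the same law as the original. So the $2v$-neighbourhood $\mathcal S_1$ of the subset sums of $\xi_1,\dots,\xi_{N'}$ misses each $t\in[-\rho,\rho]^r$ with probability at most $1/20$. By Markov's inequality, $\mathcal S_1$ covers three-quarters of this cube with probability at least $4/5$. The same holds for the set $\mathcal S_2$ formed from the next $N'$ vectors.

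For $|t|_\infty\le\rho/(2r)$, the cube shares at least three-quarters of its volume with its translate by $t$. When both events occur, $\mathcal S_1$ therefore meets $t-\mathcal S_2$ for every such $t$. Finally, $\rho/(2r)\ge e^{-C_0D}$ for large $C_0$. □

For a cell $I$, write $\lambda=\lambda_I$ and $D_I^0=\lceil\log\lambda/\sqrt{\log\log\lambda}\rceil$. For fixed $C$, we have $e^{CD_I^0}=\lambda^{o(1)}$, while $(C/D_I^0)^{D_I^0}$ decays faster than any power of $\lambda$.

A *block* of $I$ is a set of $N$ subjects, with $N$ even and $\lambda^{1/3}\le N\le C\lambda$. Their positions are independent with law $P_I$, except that one subject may instead lie in an adjacent cell.

*Lemma 5.* Fix $q\ge1$ and put $D=D_I^0$ and $r=r(D)$. From the positions in a block one can construct laws $\sigma_t$ on its balanced sign vectors, indexed by $t\in[-1,1]^r$, such that, uniformly as $\lambda\to\infty$,

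(a) $\|\mathbb E_{\sigma_t}uu^{\mathsf T}\|_{\rm op}\le1+o(1)$ and $|\mathbb E_{\sigma_t}u|_\infty\le r|t|_\infty$,

(b) $\sigma_0$ is symmetric and $\max_u\sigma_0(u)\le e^{o(N)}2^{-N}$, and

(c) with probability at least $1-\exp(-\lambda^c)$ over the positions, $|\sum_iu_i\phi_D(z_i)-t|_\infty\le\lambda^{-q}$ for all $t$ and all $u$ in the support of $\sigma_t$.

*Proof.* Put $c_0=1/(16d)$, $N_1=2\lceil N^{1/2-c_0}\rceil$ and $T=N^{1/2-3c_0}$. Call a set of $N_1$ subjects *flexible* if every target in $[-2T,2T]^r$ is within $\lambda^{-q}/2$ of the moment vector $\sum u_i\phi_D(z_i)$ of some balanced signing of the set.

We claim that $N_1$ independent draws from $P_I$ are flexible except with probability $\exp(-N^c)$. Pair the subjects and sign each pair $(+,-)$. By Hoeffding's inequality, all moments are at most $T$ in absolute value, except with probability $2r\exp(-cN^{1/2-5c_0})$.

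The law $P_I$ has a mixture component of weight $c$ under which $z$ is uniform on $[-1/12,1/12]^d$. Divide the pairs drawn wholly from this component into batches of the size in lemma 4, with $L=(q+2)\log\lambda$. By Chernoff's bound, $N^{1/2-c_0-o(1)}$ batches satisfy the conclusion of that lemma, except with probability $\exp(-N^c)$. Reversing a pair changes the moments by $2\xi_i$. Divide the required correction, which is at most $3T$, equally among the successful batches. Each share is at most $N^{-2c_0+o(1)}\le e^{-C_0D}$, and the total error is at most $Ne^{-L}\le\lambda^{-q}/2$. This proves the claim.

Consider the ordered pairs $(F_1,F_2)$ of disjoint $N_1$-subsets of the non-exceptional subjects. By Markov's inequality, at least half of them consist of two flexible sets, except with probability $\exp(-\lambda^c)$. If this fails, let every $\sigma_t$ be complete randomization, which satisfies (a) and (b). Otherwise choose a pair of flexible sets uniformly at random.

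Cut $I$ into $\lceil N^{4c_0}\rceil^d$ congruent subcubes. List the subjects outside $F_1\cup F_2$ subcube by subcube, with the exceptional subject last. Split the list into consecutive strata of even sizes between $N^{1/4}$ and $3N^{1/4}$, and randomize completely within strata.

Only $O(N^{1/2})$ subjects belong to strata that are not contained in one subcube. Each coordinate of the resulting moment vector $S$ therefore has mean 0 and variance $O(N^{1-8c_0})$. By Chebyshev's inequality, $|S|_\infty\le T$ with probability $1-o(1)$. Condition on this event. The law of these signs remains symmetric, its second-moment matrix has norm $1+o(1)$, and its atoms are at most $e^{o(N)}2^{-N}$.

Draw $\zeta$ uniformly from $[-1,1]^r$. Sign $F_1$ to approximate $-S-\zeta$ and $F_2$ to approximate $t+\zeta$, using rules that are odd functions of the non-zero target. This gives (b) and (c).

Only the signs on $F_2$ can have non-zero mean. The law of $t+\zeta$ is within $r|t|_\infty/2$ of a symmetric law in total variation, which gives the bound on the mean. Finally, each subject lies in $F_1\cup F_2$ with probability at most $4N_1/(N-1)$. Hence, for any $y$,
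$$\mathbb E\Big(\sum_{i\in F_1\cup F_2}y_iu_i\Big)^2\le2N_1\,\mathbb E\sum_{i\in F_1\cup F_2}y_i^2\le\frac{8N_1^2}{N-1}\|y\|_2^2=o(\|y\|_2^2).$$
Minkowski's inequality completes part (a). □

### A.5. Redrawing an assignment

A *group* consists of disjoint sets $A,A'$ with $N$ subjects in total, together with the following objects.

Each subject has a position $\Theta_i$, a *proxy* $\tilde\Theta_i$ and features $\phi_i=\phi(\Theta_i)\in[-1,1]^r$. The pairs $(\Theta_i,\tilde\Theta_i)$ are independent. Define
$$\eta_i(p)=\mathbb E\big|\mathbb E[\exp(ip^{\mathsf T}\phi_i)\mid\tilde\Theta_i]\big|.$$
*Reference signs* on $A$ are drawn from a law $\sigma_A$ that depends only on the proxies in $A$. Reference signs on $A'$ are drawn independently, from a law that depends only on the proxies in $A'$.

Let $\mathcal B$ be a centred box whose half-widths are at most 1 and have product $e^{-H'}$, and let $\rho,\Delta\in(0,1]$. Draw independently $U,U'$ uniform on $\mathcal B$ and $\zeta$ uniform on $[-\rho,\rho]^r$. Put
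$$S=\sum_{i\in A}u_i\phi_i+U,\qquad Z=\sum_{i\in A'}u_i\phi_i+U',\qquad\hat S=S+Z+\zeta .$$
We call $\hat S$ the *announcement* of the group.

Given the positions and proxies, let $\sigma_A(\cdot\mid x)$ be $\sigma_A$ conditioned on $x-\sum_Au_i\phi_i\in\mathcal B$. This is the conditional law of the reference signs given $S=x$. Call $x$ *safe* if this law is defined and all its moments $\mathbb Eu_i$ and $\mathbb Eu_iu_{i'}$ are within $\Delta$ of those of $\sigma_A(\cdot\mid S)$.

If the signs on $A$ are redrawn from $\sigma_A(\cdot\mid S+\zeta-\psi)$ and those on $A'$ are kept, then
$$\sum_{i\in A\cup A'}u_i\phi_i\in\hat S-\psi+2\mathcal B.\tag{A.6}$$
The next lemma shows that a small correction $\psi$ can usually be made safely, even when it depends on the announcement.

*Lemma 6.* Suppose that $\sigma_A(u)\le(e^\eta/2)^{|A|}$ for all $u$. Suppose also that the averages of $\eta_i(p)$ over $A$ and over $A'$ are at most $\eta$ whenever $|p|_\infty>R$. Let $\psi$ be a function of $\hat S$ and of variables independent of the group. Then
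$$\mathbb P(|\psi|_\infty\le\rho',\ S+\zeta-\psi\text{ is unsafe})\le\frac{r\rho'}{\rho}+\frac{CN^2}{\Delta}\,\mathcal E,$$
where
$$\mathcal E=rR\rho+(20N)^{r/2}e^{H'/2}\big\{(e^{3\eta}/2)^{|A|/2}+\eta^{|A'|}\big\}.$$

*Proof.* Let $\upsilon$ be the uniform density on $\mathcal B$. For $\chi(u)$ equal to $1$, $u_i$ or $u_iu_{i'}$, put
$$f_\chi(x)=\sum_u\sigma_A(u)\chi(u)\,\upsilon\Big(x-\sum_{i\in A}u_i\phi_i\Big).$$
Thus $f_1$ is the density of $S$ given the positions and proxies. Expand $|\hat f_\chi|^2$ as a sum over two sign vectors and integrate over the positions given the proxies. Then bound the weights and integrate over the proxies. For $|p|_\infty>R$ this gives
$$\mathbb E|\hat f_\chi(p)|^2\le|\hat\upsilon(p)|^2e^{2\eta|A|}\prod_{i\in A}\frac{1+\eta_i(2p)}2\le|\hat\upsilon(p)|^2(e^{3\eta}/2)^{|A|}.$$
By lemma 2 and (A.2), $\mathbb E\|f_\chi(\cdot+t)-f_\chi\|_1\le C\mathcal E$ for $|t|_\infty\le\rho$.

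The moments of $\sigma_A(\cdot\mid x)$ are $f_\chi(x)/f_1(x)\in[-1,1]$. Hence $S+t$ is safe if $|f_\chi(S+t)-f_\chi(S)|\le\Delta f_1(S)/2$ for all $\chi$. Markov's inequality and a union bound give
$$\mathbb P(S+\zeta\text{ is unsafe})\le CN^2\mathcal E/\Delta.\tag{A.7}$$

For $|p|_\infty>R$, the unconditional characteristic function of $Z$ has modulus at most $|\hat\upsilon(p)|\prod_{A'}\eta_i(p)\le|\hat\upsilon(p)|\eta^{|A'|}$. By lemma 2, the laws of $(Z+\zeta,\zeta)$ and $(Z,\zeta)$ are within $C\mathcal E$ in total variation. Both pairs are independent of $S$, of the data in $A$ and of the outside variables.

At a cost of $C\mathcal E$, we may therefore compute $\psi$ from $S+Z$ in place of $\hat S$. Then $\zeta$ is independent of $\psi$, $S$ and the safe set jointly. For fixed $|\psi|_\infty\le\rho'$, the laws of $\zeta-\psi$ and $\zeta$ are within $r\rho'/\rho$ in total variation. Now apply (A.7). □

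### A.6. Proof of theorem 2(a)

By Chernoff's bound and (A.4), with probability tending to 1 every cell contains between $c\lambda_I$ and $C\lambda_I$ subjects. We condition on cell memberships with this property. The positions are then independent, with laws $P_I$.

*Step 1: blocks and groups.* For a cube $G$ of side $h$, put
$$D_G=Kh+\lceil\log\lambda_G\rceil,$$
where the integer constant $K$ is chosen last. By (A.4), summing over all levels,
$$\sum_Ge^{-\mu D_G}=o(1).\tag{A.8}$$
The *core* of $G$ consists of its cells that meet the concentric cube of side $h/2$. There are at least $(h/2)^d$ of these, and they have $\lambda_I\asymp\lambda_G$.

Using only cell memberships, form the following disjoint blocks.

(i) Each cell supplies one *steering block* of size $2\lceil\lambda_I^{1/2}\rceil$.

(ii) Each cube $G$ has a group. Every core cell supplies one block to its set $A$ and one to its set $A'$, each of size $2\lceil\lambda_G^{1/2}+C_3D_G^{d+1}/h^d\rceil$. The constant $C_3$ is chosen in step 2.

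(iii) There is one *final group*. Every cell supplies to its set $A'$ a fraction $\delta/4$ of its subjects, rounded to an even number. The remaining subjects of the cell form a block of its set $A$.

To make the last blocks even, traverse the cells along a path of adjacent cells, passing one subject to the next cell whenever necessary. This succeeds because $n$ is even.

We check that there are enough subjects. Let $x_I=\min_l(1+\bar\theta_l)\le k$, evaluated at the centre of $I$. The cell $I$ lies in the core of $G$ only if $h\le Cx_I$, so it supplies $O(\log\lambda_I)$ blocks. Those in (i) and (ii) have total size $O(x_I+\lambda_I^{1/2}\log\lambda_I)$. This is $o(\lambda_I)$ uniformly, because
$$\lambda_I\ge\Lambda x_I^{\nu-d}\ge x_I\,n/k^{\max(\nu,d+1)} .$$
For large $n$, the final group therefore has $|A|\ge(1-\delta/3)n$ and $|A'|\ge\delta n/5$.

Put $q_0=\mu+2$ and $q_1=2\mu+4$. Cut each cell into $\lceil\lambda_I^{q_1}\rceil^d$ congruent *pixels*. Let $\tilde\Theta_i$ be a conditionally independent copy of $\Theta_i$ given its pixel. In every block of a group, independently draw reference signs from the law $\sigma_0$ of lemma 5, computed from the proxies with exponent $q_1$. By lemma 5(b), the first hypothesis of lemma 6 holds for every fixed $\eta>0$ and large $n$.

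*Step 2: parameters.* The group of a cube $G$ uses the features $\phi_D(z)$ with $D=D_G$. The final group uses $\phi_D(x)$ with $D=k$.

Let $g=p^{\mathsf T}\phi$. Along a line in direction $l$, the derivative $\partial g/\partial\theta_l$ has $O(D)$ intervals of monotonicity. Cutting also at pixel boundaries and using (A.1), we find that a subject in cell $I$ has, for any $M>0$,
$$\eta_i(p)\le\mathbb P\{|\partial_lg(\Theta_i)|\le M\}+C(D+\lambda_I^{q_1})/M.\tag{A.9}$$
For fixed $\eta$, the last term is at most $\eta/2$ for some $M\le e^{CD}$.

For a cube, the average law of $z$ over $A$ or $A'$ has a bounded density on $[-1/6,1/6]^d$. Moreover, some $\partial p/\partial z_l$ has a coefficient of size at least $|p|_\infty$. Lemma 1(a), applied to the uniform law, and (A.9) give the second hypothesis of lemma 6 with $\eta=1/10$ and $R=e^{C_1D}$. Here $C_1$ does not depend on $K$ or $C_3$. Set
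$$C_2=C_1+2\mu+4,\qquad q=C_2+\mu+1,\qquad\kappa=5q+\mu+1,$$
$$\rho=e^{-C_2D},\qquad\rho'=e^{-qD},\qquad\Delta=e^{-(\mu+1)D},\qquad\mathcal B=[-e^{-\kappa D},e^{-\kappa D}]^r .$$
For large $K$ we have $N\le Ch^d\lambda_G\le e^D$ and $r\le e^D$. Also $|A|=|A'|\ge2^{-d}C_3D^{d+1}$, while $r\le(2D)^d$. We may thus fix $C_3$ so that $\mathcal E\le2rR\rho$. The bound in lemma 6 is then at most $Ce^{-\mu D_G}$.

For the final group, fix $\eta>0$ so small that
$$e^{H/2}\{(e^{3\eta}/2)^{|A|/2}+\eta^{|A'|}\}\le e^{-cn}.$$
This is where we use $H\le(1-\delta)n\log2$. The average laws over $A$ and $A'$ are bounded by a constant multiple of the population law. Furthermore,
$$|\partial g/\partial\theta_l|\ge(\pi/k)\,|(1-x_l^2)\,\partial p/\partial x_l|,$$
and for some $l$ the polynomial on the right has a coefficient of size at least $|p|_\infty/k$. Lemma 1(a) and (A.9) therefore permit $R=e^{C_4k}$, with $C_4$ independent of $K$.

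For this group take $\rho=e^{-C_5k}$, $\rho'=\rho/n^2$ and $\Delta=n^{-2}$, and let $\mathcal B$ have half-widths $\rho e^{-\ell_\alpha}/2$. Here $C_5\ge C_4+6$ is fixed to exceed the constant in lemma 3(c) for the exponent $q_0$. Since $k\ge\log n$ and $rk=o(n)$, we have $H'=H+o(n)$ and $r\log n=o(n)$. The bound in lemma 6 is therefore $o(1)$.

Finally, choose $K\ge41de^\kappa$ so large that also, for all $h\ge1$,
$$(2h)^{d+\beta dq}e^q\le e^{qKh},\qquad d\pi k^de^{-4qKk}\le e^{-C_5k}/n^2.\tag{A.10}$$
In particular, $(41dh/D_G)^{D_G}\le e^{-\kappa D_G}$.

*Step 3: the procedure.* Regard the announcement of a cube as the functional $\langle\hat S\rangle_G$, padding with zeros above degree $D_G$. Regard the final announcement as the functional with values $\hat S_\alpha$ on the monomials $x^\alpha$. Let $\Gamma_{-1}$ be the sum of all announcements.

First, decompose $\Gamma_{-1}=\sum_I\langle m_I\rangle_I$ by lemma 3(a) with exponent $q_0$. Let $t_I$ be the truncation of $-m_I$ to degree $D_I^0$. Replace it by 0 if $|t_I|_\infty>\lambda_I^{-q_0}$. Sign the steering blocks independently from the laws $\sigma_{t_I}$ of lemma 5, computed from the true positions with exponent $q+\mu$. Add their imbalances to $\Gamma_{-1}$ to obtain $\Gamma_0$.

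Next, for $j=0,\dots,J$, decompose $\Gamma_j=\sum_G\langle m_G\rangle_G$ at level $j$ with exponent $q$. For each $G$, let $\psi$ be the truncation of $m_G$ to degree $D_G$. Put $S'=S+\zeta-\psi$ if this point is safe, and $S'=S$ otherwise. Redraw the signs on $A$ from $\sigma_A(\cdot\mid S')$, using fresh randomness, and keep those on $A'$. Obtain $\Gamma_{j+1}$ from $\Gamma_j$ by replacing the announcements at this level by the actual imbalances of their groups.

Last, treat the final group in the same way, with $\psi_\alpha=\Gamma_{J+1}(x^\alpha)$. Every block stays balanced, so the output lies in $\mathcal U$.

*Step 4: balance.* Before a group is treated, the procedure uses it only through its announcement. Lemma 6 therefore applies to every group. By (A.4), (A.8) and step 2, the following event has probability $1-o(1)$: lemma 5(c) holds for all blocks, and every group with $|\psi|_\infty\le\rho'$ has a safe target. We work on this event.

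Replacing proxies by true positions shows that the reference signs of a block have moments at most $C\lambda_I^{1-q_1}$ up to degree $D_I^0$. By lemma 3(b), their imbalance has $q_0$-norm at most $C\lambda_I^{-\mu-1}$.

The announcement of a cube differs from its reference moments by at most $3\rho$ up to degree $D_G$, and by at most $N$ beyond. This difference has $q_0$-norm at most $Ce^{-\mu D_G}$. For the final group the corresponding norm is $o(1)$, by lemma 3(c) and the choice of $C_5$. Summing, we obtain $\|\Gamma_{-1}\|_{q_0}=o(1)$.

Thus no $t_I$ is replaced by 0. Lemmas 5(c) and 3(b) now give $\|\Gamma_0\|_q\le C\sum_I\lambda_I^{-\mu}=o(1)$. For large $n$ this is the case $j=0$ of
$$\|\Gamma_j\|_q\le\exp(-2qK2^j).\tag{A.11}$$

Suppose that (A.11) holds at level $j$. By lemma 3(a) and (A.10), $|m_G|_\infty\le e^{-qD_G}=\rho'$, so all targets at this level are safe. By (A.6), $\Gamma_{j+1}=\sum_G\langle m_G'\rangle_G$, where the entries of $m_G'$ are at most $2e^{-\kappa D_G}$ up to degree $D_G$ and at most $2e^{D_G}$ beyond. Lemma 3(b) gives
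$$\|\Gamma_{j+1}\|_q\le C\sum_Ge^{(q+1-\kappa)D_G}\le Ce^{-4qK2^j}\sum_G\lambda_G^{-\mu}.$$
By (A.4), this proves (A.11) at level $j+1$, for all large $n$ uniformly in $j$.

Finally, (A.11) at $j=J+1$, lemma 3(c) and (A.10) give $|\psi|_\infty\le\rho'$ for the final group. By (A.6), the moment vector of the whole assignment lies in $2\mathcal B$. Hence (3.2) holds.

*Step 5: variance.* We now condition on all positions and proxies, without assuming the event of step 4. Let $\mathcal H$ be generated by the variables $S,Z,\zeta$ and the signs on $A'$ of all groups. Let $\bar u(x)$ and $\Sigma(x)$ be the mean and covariance of $\sigma_A(\cdot\mid x)$. Write $u_I$ for the signs of the steering block of $I$. For $y\in\mathbb R^n$, decompose $y^{\mathsf T}u=T_1+T_2+T_3+T_4$, where
$$\begin{aligned}
T_1&=\sum_{\rm groups}\{y_{A'}^{\mathsf T}u_{A'}+y_A^{\mathsf T}\bar u(S)\},\\
T_2&=\sum_Iy_I^{\mathsf T}(u_I-\mathbb E[u_I\mid\mathcal H]),\\
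T_3&=\sum_{\rm groups}y_A^{\mathsf T}\{u_A-\bar u(S')\},\\
T_4&=\sum_Iy_I^{\mathsf T}\mathbb E[u_I\mid\mathcal H]+\sum_{\rm groups}y_A^{\mathsf T}\{\bar u(S')-\bar u(S)\}.
\end{aligned}$$

The terms of $T_1$ are independent, centred and $\mathcal H$-measurable. The terms of $T_2$ and $T_3$ are subsequent martingale differences, in the order of the procedure. All these terms are therefore orthogonal.

The reference laws are products of symmetric block laws, so their second-moment matrices have norm at most $1+o(1)$. The point $S'$ is always safe, so $\|\Sigma(S')-\Sigma(S)\|_{\rm op}\le3N\Delta=o(1)$ uniformly over groups. By the law of total variance,
$$\mathbb E\{y_A^{\mathsf T}\bar u(S)\}^2+\mathbb E\,y_A^{\mathsf T}\Sigma(S')y_A\le\{1+o(1)\}\|y_A\|_2^2 .$$
Together with lemma 5(a), this gives $\mathbb E(T_1+T_2+T_3)^2\le\{1+o(1)\}\|y\|_2^2$. By the Cauchy–Schwarz inequality, lemma 5(a), (A.4) and (A.8),
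$$T_4^2\le\|y\|_2^2\Big(C\sum_I\lambda_I^{3-2q_0}+\sum_{\rm groups}N\Delta^2\Big)=o(\|y\|_2^2).$$
Averaging over the proxies yields $\|\mathbb E[uu^{\mathsf T}\mid X]\|_{\rm op}\le1+o(1)$.

By step 4 and Markov's inequality, for $X$ in a set of probability $1-o(1)$, the output satisfies (3.2) with conditional probability $1-o(1)$. Conditioning on (3.2) then increases the norm of the second-moment matrix by a factor of at most $1+o(1)$. Multiplying the output by an independent fair sign gives the required design. □

### A.7. Proof of theorem 1

By (2.1), it suffices to bound $M_{\text{R-opt}}$ from above and $M_{\text{M-opt}}$ from below.

*Upper bounds.* For $L'\to\infty$, let $k=\max\{j:b_j\le L'\}$, so that $k=o(L')$. Put $\ell_\alpha=(L'-b_{|\alpha|})/2$. If $u\in\mathcal U$ satisfies (3.2), then assumption 2(a) gives, for every $\eta\in(0,1)$,
$$M_{\rm P}(u)\le2\sum_{\alpha\ne0}\exp[\{C|\alpha|-\max(L',b_{|\alpha|})\}/2]\le C_\eta e^{-(1-\eta)L'/2}.\tag{A.12}$$
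The last step uses $\max(L',b)\ge(1-\eta)L'+\eta b$ and $b_j/j\to\infty$.

For part (a), take $L'=(1-\delta)L_n$. Equation (3.1) gives $H\le(1-\delta)n\log2$ and $\delta L_nr(k)\le2n\log2$. The second inequality implies that $k^{d+1}=o(n)$. For a polynomial kernel, $k$ is bounded. Theorem 2(a) thus applies in both cases, and $\delta$ and $\eta$ are arbitrary.

For part (b), take any $k\to\infty$ with $k=o(n^{1/\nu})$, and put $L'=k\log k$. Then $H=O(k^{d+1}\log k)=o(n)$. Theorem 2(a) and (A.12) give $-\log M^2_{\text{R-opt}}\ge(k\log k)/2$ with probability tending to 1. Since $k/n^{1/\nu}$ may tend to 0 arbitrarily slowly, the ratio in part (b) is bounded away from 0 in probability.

*Lower bound in part (a).* Write $L=L_n$ and $k_0=\max\{j:b_j\le L\}=o(L)$. Equation (3.1) gives $L=O(n)$ and $n=O(L^{d+1})$, so $\log n=o(L)$. Fix $\delta\in(0,1)$. Let $k_1$ be the least positive integer with $\delta Lr(k_1)\ge4n$, and put $k=\min(k_0,k_1)$. Then $Lr(k)=O(n)$, and hence $k^{d+1}=o(n)$.

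For any design,
$$\mathbb E_\sigma\sum_{1\le|\alpha|\le k}\frac{B(u,\omega x^\alpha)^2}{\|\omega x^\alpha\|^2}\le r(k)M_{\rm M}^2(\sigma).$$
Suppose that $M^2_{\text{M-opt}}\le e^{-(1+2\delta)L}$. By assumption 2(b), for large $n$ some $u$ then satisfies the weighted version of (3.2) with $\ell_\alpha=\{(1+\delta)L-b_{|\alpha|}\}/2$. If $k=k_1$, then $H\ge2n$. If $k=k_0$, then (3.1) gives $H\ge(1+\delta)n\log2$. In either case theorem 2(b) shows that this has probability tending to 0.

*Lower bound in part (b).* Let $v(x)=\sum_l(1-x_l)/(2d)\in[0,1]$, and let $v_1<\dots<v_n$ be its ordered sample values. We have $\mathbb P\{v(X_1)\le t\}\sim ct^{\nu/2}$ as $t\to0$. Therefore $n^{2/\nu}(v_1,v_2)$ converges in law to the first two points of a Poisson process on $(0,\infty)$ with non-atomic intensity. In particular, $v_2/(v_2-v_1)$ and $n^{-2/\nu}/v_1$ are bounded in probability.

Fix an integer $m>\nu/2$. For each $c>0$,
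$$\mathbb E\sum_iv_i^{-m}\,\mathbb I(v_i>cn^{-2/\nu})=O(n^{2m/\nu}).$$
It follows that $W:=\sum_{i\ge2}(v_i-v_1)^{-m}=O_P(n^{2m/\nu})$.

Define the Fejér polynomial $F_k$, of degree $k-1$, by $F_k(\sin^2\vartheta)=\{\sin(k\vartheta)/(k\sin\vartheta)\}^2$. Then $F_k(0)=1$, and $0\le F_k(t)\le\min\{1,1/(k^2t)\}$ on $(0,1]$. Let $k\ge2$ be the least integer with $k^{2m}\ge2e^{\gamma d}W$, so that $k=O_P(n^{1/\nu})$. Put
$$f(x)=\omega(x)F_k\{v(x)-v_1\}^m .$$
The subject with the smallest $v$ has $f\ge e^{-\gamma d}$, whereas the values of $f$ at all other subjects sum to at most $e^{-\gamma d}/2$. Hence $|B(u,f)|\ge e^{-\gamma d}/n$ for every assignment.

The polynomial $f/\omega$ has degree at most $mk$ and coefficients at most $e^{Ck}$. Assumption 2(b) gives $\|f\|\le\exp(Ck\log k)$. Thus $-\log M^2_{\text{M-opt}}=O_P(n^{1/\nu}\log n)$. □

### A.8. Proof of corollary 1

The first claim follows by writing $y=\{y-f(X)\}+f(X)$ and applying Minkowski's inequality and definition 1.

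For the second, let $\hat f(x)=\mathbb E[y_1\mid X_1=x]$. The variance decomposition of Kallus (2018), equation (2.2), states that
$$n\operatorname{var}(\hat\tau)=V^*+n\,\mathbb EB(u,\hat f)^2 .$$
For $f\in\mathcal F$, robustness gives $n\mathbb E_\sigma B(u,f)^2\le C\sup_{[-1,1]^d}f^2$. Theorem 1 shows that $n\mathbb E_\sigma B(u,f)^2\to0$ in probability, so its expectation also tends to 0. Robustness further gives
$$n\,\mathbb EB(u,\hat f-f)^2\le8(1+\varepsilon)\,\mathbb E\{\hat f(X_1)-f(X_1)\}^2 .$$
The functions $\omega p$, with $p$ a polynomial, belong to $\mathcal F$ and are dense in $L^2$ of the covariate law. The right-hand side can therefore be made arbitrarily small. □

## References

Becchetti, L. *et al.* (2022) On the multidimensional random subset sum problem. arXiv:2207.13944.

Borgs, C., Chayes, J. and Pittel, B. (2001) Phase transition and finite-size scaling for the integer partitioning problem. *Random Struct. Alg.*, **19**, 247–288.

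Brudnyi, Yu. A. and Ganzburg, M. I. (1973) On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, **7**, 345–356.

Costello, K. P. (2009) Balancing Gaussian vectors. *Isr. J. Math.*, **172**, 145–156.

Cytrynbaum, M. (2026) The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Dwivedi, R. and Mackey, L. (2024) Kernel thinning. *J. Mach. Learn. Res.*, **25**.

Hahn, J. (1998) On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, **66**, 315–331.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024) Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Am. Statist. Ass.*, **119**, 2934–2946.

Impagliazzo, R. and Naor, M. (1996) Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptol.*, **9**, 199–216.

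Kallus, N. (2018) Optimal *a priori* balance in the design of controlled experiments. *J. R. Statist. Soc.* B, **80**, 85–112.

Kallus, N. (2021) On the optimality of randomization in experimental design: how to randomize for minimax variance and design-based inference. *J. R. Statist. Soc.* B, **83**, 404–409.

Karmarkar, N., Karp, R. M., Lueker, G. S. and Odlyzko, A. M. (1986) Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*, **23**, 626–645.

Karnin, Z. and Liberty, E. (2019) Discrepancy, coresets, and sketches in machine learning. In *Proc. Conf. Learning Theory*.

Krieger, A. M., Azriel, D. and Kapelner, A. (2019) Nearly random designs with greatly improved balance. *Biometrika*, **106**, 695–701.

Lueker, G. S. (1998) Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Alg.*, **12**, 51–62.

Rödl, V., Ruciński, A. and Szemerédi, E. (2006) A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.*, **15**, 229–251.

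Stein, E. M. (1993) *Harmonic Analysis*. Princeton: Princeton University Press.

Steinwart, I., Hush, D. and Scovel, C. (2006) An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, **52**, 4635–4643.

Turner, P., Meka, R. and Rigollet, P. (2020) Balancing Gaussian vectors in high dimension. In *Proc. Conf. Learning Theory*.
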